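\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=green!40!black,linkcolor=red!20!black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}

\newcommand{\SupDir}{\textsc{Superset-Si\-mul\-ta\-ne\-ous-Dipaths}}
\newcommand{\SupUnd}{\textsc{Superset-Si\-mul\-ta\-ne\-ous-Paths}}
\newcommand{\ExDir}{\textsc{Exact-Si\-mul\-ta\-ne\-ous-Dipaths-Ex\-is\-tence}}
\newcommand{\ExUnd}{\textsc{Exact-Si\-mul\-ta\-ne\-ous-Paths-Ex\-is\-tence}}
\newcommand{\MaxCut}{\textsc{MaxCut}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}

\title{Simultaneous Paths with Two Colors:\\ A Short Proof of APX-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a digraph or graph with terminals $s$ and $t$ whose links are covered by $k$ color classes, we look for a cheapest set of links that includes an $s$-$t$ path of every color.
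Kakimura, Madarasi, Matuschke, and Varga showed that this problem is APX-complete for two colors and unit costs.
We give a shorter proof.
It reduces from \MaxCut{} with no bound on the degrees, and its analysis is a single count.

Substituting the construction into itself, we also reprove, without parallel repetition, the theorem of Khodaverdian, Weitz, Wu, and Yosef that the ratio $k-\varepsilon$ is NP-hard to achieve for every fixed $k\ge 2$ and $\varepsilon>0$.
The construction further gives the NP-completeness of the ``exact'' variant for two colors, and for acyclic digraphs when the number of colors is part of the input.
\end{abstract}

\section{Introduction}

When several kinds of traffic share a network, a link that is paid for once may serve many of them, although some links are closed to some kinds.
Finding a cheapest route for one kind is a shortest path problem.
With two kinds, one also has to decide where the routes should overlap, and this already makes the problem hard to approximate.

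We use the formulation of Kakimura, Madarasi, Matuschke, and Varga~\cite{KMMV}.
Each kind of traffic is a color, and an arc may have several colors.
There is a ``superset'' variant and an ``exact'' variant.

\medskip
\noindent{\bf\SupDir}\\
\textit{Input:} a digraph with arc set $A$, terminals $s\ne t$, color classes $A_1,\ldots,A_k$ whose union is $A$, and costs $c\colon A\to\mathbb R_+$.\\
\textit{Problem:} minimize $c(A')$ over the sets $A'\subseteq A$ that include, for each $i$, an $s$-$t$ dipath lying in $A_i$.

\medskip
\noindent{\bf\ExDir}\\
\textit{Input:} as above, without costs.\\
\textit{Problem:} determine whether some $A'\subseteq A$ meets each class $A_i$ precisely in the arc set of an $s$-$t$ dipath.

\medskip
\noindent
The undirected versions are called \SupUnd{} and \ExUnd.
Paths are simple, and we identify them with their arc or edge sets.
In the directed case, \cite{KMMV} also admits conservative costs with negative values.
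The hardness results below carry over to that setting, while membership in APX refers to nonnegative costs.

\subsection{Previous work}

The central hardness theorem of~\cite{KMMV} is that the superset variants are APX-complete for $k=2$ and $c\equiv1$ (Theorems~2.3 and~2.10 there).
Its proof excludes ratios below $34205/34204$ unless $\mathrm P=\mathrm{NP}$.
It relies on the hardness of MAX-2SAT with at most three occurrences of each variable~\cite{BK}.
The formula is first normalized, and the occurrences of a variable are wired to padded paths according to their sign and order.
Two separate claims then translate between assignments and solutions.

The superset variants had been studied earlier under the name \emph{temporal Steiner network} by Khodaverdian, Weitz, Wu, and Yosef~\cite{KWWY}.
They showed that the ratio $k-\varepsilon$ is NP-hard for every fixed $k\ge2$, with costs $0$ and $1$ that can be made uniform by subdivision.\footnote{They also assert this for acyclic digraphs. Unless $\mathrm P=\mathrm{NP}$, that conflicts with the polynomial algorithm of~\cite[Theorem~3.3]{KMMV}. Our instances of the superset variants may contain directed cycles.}
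They merge edges in nested bundles of paths, starting from Label Cover for $k=2$ and from Feige's $k$-prover system in general.
Both starting points depend on the parallel repetition theorem.

We keep the layout common to these two proofs, in which each color class is a series of bundles of alternative routes.
Fluschnik, Niedermeier, Schubert, and Zschoche~\cite{FNSZ} use a similar layout for multistage paths.
Encoding \MaxCut{} on the vertex--edge incidences, grouped once by vertex and once by edge, is also a known idea.
Chimani, Troost, and Wiedera~\cite{CTW} use it for multistage matchings.
Belgi and Nutov~\cite[Section~5]{BN} use it in an L-reduction from cubic \MaxCut{} to minimum-power disjoint paths, and their count is the closest to ours.
Finally, widening a gap by replacing edges with copies of the whole instance is a standard technique, used for longest paths~\cite{KMR} and for min-max shortest paths~\cite{KZ}.

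\subsection{Our contributions}

Our main contribution is a short proof of the APX-completeness theorem of~\cite{KMMV}, with a better constant; see Theorem~\ref{thm:apx}.
A red path chooses a label for each vertex of a graph.
A blue path chooses, for each edge and each label, an end of that edge, and it saves one arc if this end has that label.
So an edge saves two arcs if it is cut and one arc otherwise.

The alternative routes have equal lengths by symmetry.
Hence we need no padding, no cases for signs or occurrences, and no hardness theorem for instances of bounded degree.
One identity gives both directions of the reduction, for digraphs and graphs at once.

With three labels, the same construction gives new proofs of two further known results; see Table~\ref{table:summary}.
Theorem~\ref{thm:tight} is the bound $k-\varepsilon$ of~\cite{KWWY} for fixed $k$, derived here from an arbitrary constant gap for 3-colorability.
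Theorem~\ref{thm:exact} covers the results on the exact variants that~\cite{KMMV} derives from its satisfiability construction (Theorems~2.6 and~2.8 there).
The proof of Theorem~\ref{thm:apx} does not depend on either of them.

\begin{table}[!ht]
\centering
\begin{tabular}{llll}
\toprule
Variant & Result & Earlier reduction from & Our reduction from\\
\midrule
superset, $k=2$, $c\equiv1$ & APX-complete & MAX-2SAT3 & \MaxCut\\
superset, fixed $k\ge2$, $c\equiv1$ & ratio $k-\varepsilon$ NP-hard & $k$-prover system & gap 3-colorability\\
exact, $k=2$ & NP-complete & 3SAT3 (undirected case) & 3-colorability\\
exact, acyclic, $k$ unbounded & NP-complete & 3SAT3 & 3-colorability\\
\bottomrule
\end{tabular}
\caption{The results proved in this paper. The first three rows hold for both digraphs and graphs.}
\label{table:summary}
\end{table}

\section{Hardness results}

All our reductions use one digraph, which is built in the first proof.

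\subsection{Superset variants with two colors}

In \MaxCut, we are given a loopless graph, possibly with parallel edges.
We look for a labeling $f$ of its vertices by $1$ and $2$ that maximizes the number $\cut(f)$ of edges whose ends get different labels.
This problem is APX-complete~\cite{PY,KMSV}.
For the numerical constant only, we also use that it is NP-hard to approximate within any fixed factor greater than $16/17$~\cite{Hastad}.

\begin{thm}\label{thm:apx}
For $k=2$ and $c\equiv1$, both \SupDir{} and \SupUnd{} are APX-complete.
Unless $\mathrm P=\mathrm{NP}$, neither has a polynomial-time approximation algorithm with a fixed ratio below $358/357$.
\end{thm}

\begin{proof}
A shortest $s$-$t$ path of one color costs at most the optimum, so taking one for each color gives a $2$-approximation~\cite{KMMV,KWWY}.
Thus both problems are in APX.

Let $H$ be an instance of \MaxCut{} with vertices $1,\ldots,n$, none of them isolated, and $m\ge1$ edges.
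We regard each edge as a set of $q$ vertices and use the labels $1,\ldots,q$.
In this proof $q=2$; we write $q$ because the construction is reused with $q=3$.

We build a digraph $D$ with the colors red and blue; see Figure~\ref{fig:construction}.
For each edge $e$, vertex $v\in e$, and label $\alpha$, take an arc $a(v,e,\alpha)$ that has both colors.
These \emph{shared} arcs are pairwise vertex-disjoint.
Add new vertices $s=r_0,r_1,\ldots,r_n=t$ and $s=b_0,b_1,\ldots,b_{qm}=t$, and number the pairs $(e,\alpha)$ from $1$ to $qm$.
\begin{itemize}
\item For each vertex $v$ and label $\alpha$, use $\deg(v)+1$ new red arcs to link the arcs $a(v,e,\alpha)$ with $e\ni v$, in any order, into one dipath from $r_{v-1}$ to $r_v$.
\item For the $j$th pair $(e,\alpha)$ and each $v\in e$, use two new blue arcs to extend $a(v,e,\alpha)$ to a dipath from $b_{j-1}$ to $b_j$.
\end{itemize}
For a labeling $f$, let $R_f$ be the red $s$-$t$ dipath that follows the dipath with label $f(v)$ at each $v$.
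Since the degrees sum to $qm$, it has $n+2qm$ arcs, of which $qm$ are shared.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[>=stealth,font=\footnotesize,
  sh/.style={->,line width=1.5pt},
  rd/.style={->,red!70!black},
  bl/.style={->,dashed,blue!70!black}]
 \foreach \y/\lab in {0.5/1,-0.5/2}{
  \draw[rd] (0,0) -- (1,\y);  \draw[sh] (1,\y) -- (2,\y);
  \draw[rd] (2,\y) -- (3,0);  \draw[rd] (3,0) -- (4,\y);
  \draw[sh] (4,\y) -- (5,\y); \draw[rd] (5,\y) -- (7,\y);
  \draw[sh] (7,\y) -- (8,\y); \draw[rd] (8,\y) -- (9,0);
  \draw[rd] (9,0) -- (10,\y); \draw[sh] (10,\y) -- (11,\y);
  \draw[rd] (11,\y) -- (12,0);
  \node at (1.5,1.7*\y) {$a(1,e,\lab)$};
  \node at (4.5,1.7*\y) {$a(2,e,\lab)$};
  \node at (7.5,1.7*\y) {$a(2,g,\lab)$};
  \node at (10.5,1.7*\y) {$a(3,g,\lab)$};
 }
 \foreach \x/\nm in {0/s,3/r_1,9/r_2,12/t}{
  \fill (\x,0) circle (1.8pt); \node at (\x,-0.35) {$\nm$};
 }
 \begin{scope}[yshift=-2.6cm]
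  \foreach \x/\ed/\lab/\va/\vb in {0/e/1/1/2,3/e/2/1/2,6/g/1/2/3,9/g/2/2/3}{
   \foreach \y in {0.5,-0.5}{
    \draw[bl] (\x,0) -- (\x+1,\y);
    \draw[sh] (\x+1,\y) -- (\x+2,\y);
    \draw[bl] (\x+2,\y) -- (\x+3,0);
   }
   \node at (\x+1.5,0.85) {$a(\va,\ed,\lab)$};
   \node at (\x+1.5,-0.85) {$a(\vb,\ed,\lab)$};
  }
  \foreach \x/\nm in {0/s,3/b_1,6/b_2,9/b_3,12/t}{
   \fill (\x,0) circle (1.8pt); \node at (\x,-0.35) {$\nm$};
  }
 \end{scope}
\end{tikzpicture}
\caption{The red class (top) and the blue class (bottom) for the graph with edges $e=\{1,2\}$ and $g=\{2,3\}$.
The terminals and the thick shared arcs appear in both drawings.}
\label{fig:construction}
\end{figure}

\begin{claim}\label{cl:count}
The following holds both in $D$ and in its underlying graph.
The red $s$-$t$ paths are the paths $R_f$.
Each blue $s$-$t$ path $B$ has $3qm$ arcs, of which $qm$ are shared.
For every labeling $f$,
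\[
 \max_B |R_f\cap B|=\sum_{e}|f(e)|,
\]
where $f(e)$ is the set of labels that appear on $e$.
\end{claim}

\begin{proof}
Every shared arc is used once in each of the two steps above.
So each color class is a series of bundles of internally disjoint dipaths, and its $s$-$t$ paths, directed or not, arise by choosing one dipath from each bundle.
A red path therefore chooses a label for each vertex.
A blue path chooses, independently for each pair $(e,\alpha)$, a three-arc dipath through one shared arc $a(v,e,\alpha)$.
This arc lies on $R_f$ exactly when $f(v)=\alpha$, and such a choice of $v\in e$ exists exactly when $\alpha\in f(e)$.
\end{proof}

For $q=2$, the sum in the claim equals $m+\cut(f)$.
Hence
\[
 \min_B|R_f\cup B|=(n+4m)+6m-\big(m+\cut(f)\big)=n+9m-\cut(f).
\]
A set $A'$ is feasible if and only if it includes some $R_f\cup B$, and then such an $f$ can be found in polynomial time.
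Writing $\mu$ for the maximum of $\cut(f)$ over all labelings, we obtain
\[
 \OPT=n+9m-\mu \qquad\text{and}\qquad \mu-\cut(f)\le|A'|-\OPT .
\]
We have $n\le2m$, and $m\le2\mu$ because a random labeling cuts half of the edges on average.
So $\OPT\le21\mu$, and the construction is an L-reduction.
In particular, $|A'|\le(1+\varepsilon)\OPT$ implies $\cut(f)\ge(1-21\varepsilon)\mu$, and $1-21\varepsilon>16/17$ when $\varepsilon<1/357$.
\end{proof}

The digraph $D$ may have parallel arcs at $s$ and $t$.
Subdividing every arc once removes them and doubles the size of every union of $s$-$t$ paths, so the theorem also holds for simple digraphs and graphs.

\subsection{Superset variants with a fixed number of colors}

We now use three labels.
Let $G$ be a loopless graph with $m\ge1$ edges and no isolated vertices.
Form $H$ by adding to each edge of $G$ a new third vertex of its own, and let $D(G)$ be the digraph constructed above for $H$ and $q=3$.
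By Claim~\ref{cl:count}, every red or blue $s$-$t$ path has $w=3m$ shared arcs.
The new vertex of an edge can be labeled so that all three labels appear on this edge if and only if its two old vertices have different labels.
Thus Claim~\ref{cl:count} gives the following, with or without the orientation.
\begin{itemize}
\item[(a)] Some red and some blue $s$-$t$ path have the same shared arcs if and only if $G$ is 3-colorable.
\item[(b)] If every labeling of $G$ by three labels leaves at least $\delta m$ edges with equally labeled ends, then any red and any blue $s$-$t$ path have at most $(1-\delta/3)w$ arcs in common.
\end{itemize}
Petrank~\cite{Petrank} proved that, for some constant $\delta\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs that satisfy the hypothesis of~(b).
This suffices to show that the ratio $k$, achieved by one shortest path per color, is best possible.

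\begin{thm}\label{thm:tight}
Fix $k\ge2$ and $\varepsilon>0$.
Unless $\mathrm P=\mathrm{NP}$, neither \SupDir{} nor \SupUnd{} with $k$ colors has a polynomial-time $(k-\varepsilon)$-approximation algorithm, even for $c\equiv1$.
\end{thm}

\begin{proof}
Put $\theta=1-\delta/3$.
Choose a rational $\eta>0$ with $(k-\eta)/(1+\eta)>k-\varepsilon$, and a positive integer $p$ with $\binom k2\theta^p\le\eta$.
Let $i_1,\ldots,i_h$ be a list containing each of the $k$ colors $p$ times, so $h=kp$ is a constant.

Let $D_0$ be a single arc $st$ that has all $k$ colors.
For $j=1,\ldots,h$, we obtain $D_j$ from $D(G)$ as follows.
The arcs that are only red get the color $i_j$, and the arcs that are only blue get all the other colors.
Each shared arc $xy$ is replaced by its own copy of $D_{j-1}$, whose terminals $s$ and $t$ are identified with $x$ and $y$.
We call the copies of the arc of $D_0$ \emph{heavy}.

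Each copy of $D_{j-1}$ is attached only at its terminals.
So the $s$-$t$ paths of color $i$ in $D_j$, directed or not, are obtained by the following rule.
Take an $s$-$t$ path of $D(G)$, called the \emph{outline}, which is red if $i=i_j$ and blue otherwise.
Then replace each of its $w$ shared arcs by a path of color $i$ across the corresponding copy.
By induction, every such path has $w^j$ heavy arcs.
Put $W=w^h$.

First, suppose that $G$ is 3-colorable.
Using the two paths from~(a) as outlines at every level, we get $k$ paths in $D_h$, one of each color, all with the same $W$ heavy arcs.

Second, suppose that $G$ satisfies the hypothesis of~(b).
Fix two colors $i\ne i'$, and let $z_j$ be the largest number of heavy arcs common to an $s$-$t$ path of color $i$ and one of color $i'$ in $D_j$.
Common heavy arcs lie in copies used by both outlines, so $z_j\le wz_{j-1}$.
If $i_j=i$, then one outline is red and the other is blue, so $z_j\le\theta wz_{j-1}$ by~(b).
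Since $z_0=1$, we get $z_h\le\theta^pW$.
Therefore the number of heavy arcs in any feasible solution is at least
\[
 kW-\binom k2\theta^pW\ge(k-\eta)W .
\]

Finally, let $M$ be the number of arcs of $D_h$, and subdivide each heavy arc into $L=\lceil M/\eta\rceil$ arcs with the same colors.
As $h$ and $\eta$ are constants, the instance has polynomial size.
With unit costs, its optimum is at most $LW+M\le(1+\eta)LW$ in the first case, and at least $(k-\eta)LW$ in the second.
A $(k-\varepsilon)$-approximation algorithm would distinguish the two cases.
\end{proof}

\subsection{Exact variants}

In an exact solution, an arc with several colors must be used by the paths of all its colors.
The sets built from satisfying assignments in the proofs of~\cite[Theorems~2.6 and~2.8]{KMMV} can violate this, because the variable path may contain a two-colored arc that no clause uses.
Property~(a) gives the required agreement directly.

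\begin{thm}\label{thm:exact}
Both \ExDir{} and \ExUnd{} are NP-complete for $k=2$.
When $k$ is part of the input, the former is NP-complete for acyclic digraphs.
\end{thm}

\begin{proof}
A set $A'$ can be checked in polynomial time, so the problems are in NP.
The exact solutions in $D(G)$, or in its underlying graph, are the unions of a red and a blue $s$-$t$ path with the same shared arcs.
By~(a), one exists if and only if $G$ is 3-colorable, which is NP-complete to decide~\cite{GJS}.

For the second statement, give each blue bundle a color of its own in place of blue, and let it run from $s$ to $t$ instead of from $b_{j-1}$ to $b_j$.
The red class is acyclic, $s$ is a source, $t$ is a sink, and every arc that is not red now leaves $s$ or enters $t$.
So the digraph is acyclic.
An exact solution consists of a red $s$-$t$ dipath and one dipath from each formerly blue bundle, where the latter together have the same shared arcs as the former.
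This is again the condition in~(a).
\end{proof}

\end{document}
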